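\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd,array}
\newcommand{\KLM}{\boldsymbol{KLM}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\begin{document}
\title{Awareness Logic: Completeness for Kripke Lattice Models beyond
Equivalence Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Belardinelli and Rendsvig show that the awareness logic of Heifetz, Meier and
Schipper (HMS) is strongly complete for Kripke lattice models with equivalence
relations. We remove the restriction to equivalence relations. Assign to each
agent any consistent normal modal logic, with no conditions linking different
agents, and guard its axioms by awareness. Over infinitely many atoms, the
resulting logic of explicit knowledge is strongly complete, complete, or
complete for finite models exactly when all the assigned logics are. For logics
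whose frames are closed under copying of worlds, we add common knowledge.
Completeness and the finite model property then hold exactly when they hold for
each agent's logic extended with a transitive closure modality. This yields a
complete and decidable logic of common knowledge for HMS models.
\end{abstract}

\section{Introduction}

Since the work of Fagin and Halpern \cite{FH}, epistemic logic has
distinguished an agent who cannot tell whether a proposition is true from one
who lacks the concepts to entertain it. Heifetz, Meier and Schipper (HMS)
\cite{HMS06} model the second situation by a lattice of state-spaces, and
axiomatize its logic $\Lambda_{HMS}$ in \cite{HMS08}. Belardinelli and Rendsvig
\cite{BR20} recast that model as a lattice of Kripke models, where
accessibility relations carry the uncertainty and separate maps carry the
awareness. Their main theorem is that $\Lambda_{HMS}$ is sound and strongly
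complete for the \emph{Kripke lattice models} whose relations are equivalence
relations. They leave weaker assumptions on the relations for future work.

Some such assumptions have been treated for neighboring models. Halpern
\cite{H01} and Halpern and R\^ego \cite{HR08} cover combinations of
reflexivity, transitivity and Euclideanness, and van Ditmarsch, French,
Vel\'azquez-Quesada and W\'ang \cite{DFVW} cover unrestricted relations. For a
language that also has implicit knowledge, completeness is shown for Kripke
lattice models with unrestricted relations in \cite{BR21}, and for partitional
HMS models in \cite{BS}. Each of these results concerns a fixed, short list of
frame classes. Common knowledge is defined already in \cite{HMS06}, but we know
of no axiomatization of it for HMS models.

\medskip
If uncertainty and awareness really are separate, one should be able to choose
any logic for the former and obtain a logic for the two together. We prove that
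this is so, as long as each agent's relation is constrained on its own. Give
each agent $a$ a consistent normal modal logic $L_a$, and let her use its axioms
whenever she is aware of them. The resulting logic is strongly complete,
complete, or complete for finite models if and only if every $L_a$ is
(Theorem~\ref{thm:main}). Neither canonicity nor first-order definability is
assumed. The theorem of \cite{BR20} is the case where every $L_a$ is
$\mathbf{S5}$. Moreover, satisfiability has the same complexity with and
without awareness, up to polynomial time reductions
(Theorem~\ref{thm:complexity}).

We then add common knowledge for all groups. If the frames of each $L_a$ are
closed under copying of worlds, we again obtain a necessary and sufficient
condition for completeness, and one for the finite model property
(Theorem~\ref{thm:common}). The new difficulty is that an invariant witnessing
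common knowledge may use atoms of which some agent is unaware. We meet it with
an induction rule that lets such an agent leave the invariant. For equivalence
relations the usual rule suffices, which axiomatizes common knowledge over HMS
models (Theorem~\ref{thm:hms}).

The methods build on the theory of fusions. Gluing single-agent frames into a
tree is the technique of Kracht and Wolter \cite{KW} and Fine and Schurz
\cite{FS}. Letting the vocabulary shrink along accessibility comes from the
canonical model of \cite{HMS08} and the bisimulations of \cite{DFVW}. Without
awareness, general completeness results for transitive closure over fusions are
obtained by filtration in \cite{KSZ,RS}, where relations are also pulled back
along surjections. Using a disjunction of types as an invariant is standard,
cf.~\cite{HM}.

Sections \ref{sec:models} and \ref{sec:language} recall the models and
languages, and Section \ref{sec:logics} introduces the logics. Sections
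\ref{sec:moving} and \ref{sec:common} prove the general completeness theorems,
and Section \ref{sec:hms} applies them to HMS models. Section \ref{sec:limits}
shows what fails without closure under copying, and what fails when the
relations of different agents are linked. Section \ref{sec:conclusion}
concludes.

\smallskip
We fix a finite, non-empty set $Ag$ of agents and a countably infinite set $At$
of atoms. The proofs of soundness and completeness also work for finite $At$;
infinitely many atoms are used for their converses and for the complexity
bounds.

\section{Kripke Lattice Models}\label{sec:models}

We first recall the models of \cite{BR20}.

\begin{definition}
A \textbf{Kripke model} $(W,R,V)$ has a non-empty set $W$, a relation
$R_a\subseteq W^2$ for each $a\in Ag$, and a valuation
$V:At\to\mathcal P(W)$. Put $I_a(w)=\{v:wR_av\}$, and call $w$ a \textbf{dead
end} for $a$ if $I_a(w)=\emptyset$.

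For $X\subseteq At$, the \textbf{restriction} to $X$ is a copy of the model,
with worlds $w_X=(w,X)$, whose valuation is defined only on $X$. A
\textbf{Kripke lattice model} consists of all restrictions of a Kripke model,
ordered by inclusion of atom sets, and for each $a$ an \textbf{awareness map}
$\pi_a$ on their worlds such that:
\begin{description}
\item[D] $\pi_a(w_X)=w_Y$ for some $Y\subseteq X$;
\item[II] if $\pi_a(w_X)=w_Y$ and $v_Y\in I_a(w_Y)$, then
$\pi_a(v_Y)\in I_a(w_Y)$;
\item[NS] if $\pi_a(w_X)=w_Z$ and $Y\subseteq X$, then
$\pi_a(w_Y)=w_{Y\cap Z}$.
\end{description}
The model is \textbf{finite} if $W$ is.
\end{definition}

An awareness map is determined by what it does at the top of the lattice:

\begin{lemma}\label{lem:alpha}
The awareness maps for $a$ are exactly the maps
$\pi_a(w_X)=w_{X\cap\alpha_a(w)}$, where $\alpha_a:W\to\mathcal P(At)$ is
\textbf{monotone}: $wR_av$ implies $\alpha_a(w)\subseteq\alpha_a(v)$.
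\end{lemma}

\begin{proof}
Given $\pi_a$, use D to define $\alpha_a$ by
$\pi_a(w_{At})=w_{\alpha_a(w)}$. NS gives the stated form. If $wR_av$ and
$Y=\alpha_a(w)$, then II gives $Y\cap\alpha_a(v)=Y$. Conversely, a map of the
stated form satisfies D and NS, and monotonicity gives $\pi_a(v_Y)=v_Y$ under
the hypothesis of II.\qed
\end{proof}

We therefore write Kripke lattice models as $\mathsf K=(W,R,V,\alpha)$.

\section{Languages for Awareness and Common Knowledge}\label{sec:language}

Explicit knowledge is primitive, and awareness is defined from it.

\begin{definition}
With $p\in At$, $a\in Ag$ and $\emptyset\neq G\subseteq Ag$, the language
$\Lang^C$ is given by
\[\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid
K_a\varphi\mid C_G\varphi ,\]
and $\Lang$ is its fragment without the operators $C_G$. Let $At(\varphi)$ be
the set of atoms in $\varphi$, and say that $\varphi$ is \textbf{over} $X$ if
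$At(\varphi)\subseteq X$. Write $\bot$ for $\neg\top$ and $C_a$ for
$C_{\{a\}}$. Put $A_a\varphi:=K_a(\varphi\vee\neg\varphi)$, and
$A_aX:=\bigwedge_{p\in X}A_ap$ for finite $X$.
\end{definition}

\begin{remark}
That awareness can be expressed in this way is noted in \cite{HMS06,DFVW}. In
\cite{HMS08,BR20} it is instead defined, following Modica and Rustichini
\cite{MR}, as $A^{MR}_a\varphi:=K_a\varphi\vee K_a\neg K_a\varphi$. The two
agree for equivalence relations (see Section \ref{sec:hms}).
\end{remark}

\subsection{Kripke Lattice Models as a Semantics}

The clauses for $\Lang$ are those of \cite{BR20}. Common knowledge is iterated
explicit knowledge, as in \cite{HMS06}.

\begin{definition}
If $\varphi$ is not over $X$, then $w_X\nVdash\varphi$. For formulas over $X$,
the clauses for $\top$, atoms, $\neg$ and $\wedge$ are classical, and
\begin{align*}
w_X\Vdash K_a\varphi&\quad\text{iff}\quad v_Y\Vdash\varphi
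\text{ for all }v_Y\in I_a(\pi_a(w_X)),\\
w_X\Vdash C_G\varphi&\quad\text{iff}\quad
w_X\Vdash K_{a_1}\cdots K_{a_n}\varphi
\text{ for all }n\geq1\text{ and }a_1,\dots,a_n\in G.
\end{align*}
A formula $\varphi$ is \textbf{valid} over a class of models if, in each of
them, $w_X\Vdash\varphi$ whenever $\varphi$ is over $X$. We abbreviate
$w_{At}\Vdash\varphi$ to $w\Vdash\varphi$.
\end{definition}

\begin{lemma}\label{lem:top}
We have $w_X\Vdash\varphi$ iff $\varphi$ is over $X$ and $w\Vdash\varphi$.
Moreover:
\begin{enumerate}
\item $w\Vdash K_a\varphi$ iff either $w$ is a dead end for $a$, or $\varphi$
is over $\alpha_a(w)$ and $v\Vdash\varphi$ for all $v\in I_a(w)$;
\item $w\Vdash C_G\varphi$ iff $\bigwedge_{a\in G}K_a\varphi$ holds at every
world reachable from $w$ in zero or more steps of $\bigcup_{a\in G}R_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is shown by induction, with immediate Boolean cases. If it
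holds for $\varphi$, then by Lemma \ref{lem:alpha}, $w_X\Vdash K_a\varphi$ iff
$\varphi$ is over $X$ and, for every $v\in I_a(w)$, $\varphi$ is over
$\alpha_a(w)$ and $v\Vdash\varphi$. This gives item 1 and the claim for
$K_a\varphi$. Iterating gives the claim for each
$K_{a_1}\cdots K_{a_n}\varphi$, and so for $C_G\varphi$. Item 2 follows from
item 1, since all these iterates have the same atoms as $\varphi$.\qed
\end{proof}

So validity and satisfiability can be checked at the top of the lattice.

\subsection{Modal Logics as Constraints on Agents}

Constraints on a relation are expressed by \emph{modal formulas}, built from
countably infinitely many variables with one operator $\Box$. A normal modal
logic $L$ is \emph{complete} if every $L$-consistent formula is satisfiable in
a frame for $L$. It is \emph{strongly complete} if every $L$-consistent set is,
and it has the \emph{finite model property} (fmp) if every $L$-consistent
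formula is satisfiable in a finite frame for $L$. The frames for $L$ are closed
under disjoint unions and generated subframes \cite{BRV}. We will use
Makinson's theorem \cite{Mak}: every consistent normal modal logic has a
one-point frame, either reflexive or irreflexive.

For common knowledge we add an operator $\boxplus$, interpreted by the
transitive closure of the frame relation. Let $L^+$ be the least set containing
$L$ and $\boxplus x\to\Box(x\wedge\boxplus x)$ that is closed under modus
ponens, substitution, $\Box$-necessitation, and the rule: from
$\chi\to\Box(\eta\wedge\chi)$ infer $\chi\to\boxplus\eta$. This is the usual
extension of $L$ by Segerberg's axioms, studied in \cite{KSZ}. Completeness and
the fmp of $L^+$ are defined as above, over frames for $L$.

\begin{definition}
A \textbf{profile} is a family $\Sigma=(\Sigma_a)_{a\in Ag}$ of sets of modal
formulas in $\Box$ such that, for each $a$, the least normal logic $L_a$
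containing $\Sigma_a$ is consistent. The class $\KLM_\Sigma$ consists of the
Kripke lattice models in which each $(W,R_a)$ is a frame for $L_a$.

If $\sigma$ maps variables to formulas of $\Lang^C$, then $\chi^\sigma_a$
results from $\chi$ by replacing each variable $x$ by $\sigma(x)$, $\Box$ by
$K_a$, and $\boxplus$ by $C_a$.
\end{definition}

Within her own vocabulary, an agent's explicit knowledge is an ordinary box:

\begin{lemma}\label{lem:box}
Suppose that $w\Vdash A_ap$ for all $p\in At(\chi^\sigma_a)$. Then
$w\Vdash\chi^\sigma_a$ iff $\chi$ is true at $w$ in $(W,R_a)$ under the
valuation $x\mapsto\{v:v\Vdash\sigma(x)\}$.
\end{lemma}

\begin{proof}
Let $U$ be the subframe of $(W,R_a)$ generated by $w$, and let
$Y=At(\chi^\sigma_a)$. Either $U$ is a single dead end or, by monotonicity,
$Y\subseteq\alpha_a(u)$ for all $u\in U$. In both cases Lemma \ref{lem:top}
shows that, on $U$ and for formulas over $Y$, $K_a$ and $C_a$ obey the clauses
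of $\Box$ and $\boxplus$. Now use induction on $\chi$.\qed
\end{proof}

\section{Guarded Logics}\label{sec:logics}

Fix a profile $\Sigma$. Lemma \ref{lem:box} suggests adopting each axiom of
$\Sigma_a$ on the condition that $a$ is aware of it.

\begin{definition}
The logic $\Lambda_\Sigma$ is the set of $\Lang$ formulas generated by the upper
part of Table \ref{tab:logic}. The logic $\Lambda^C_\Sigma$ is the set of
$\Lang^C$ formulas generated by the whole table. A set of formulas is
\textbf{consistent} if no finite conjunction of its members has a derivable
negation.
\end{definition}

\begin{table}
\begin{tabular}{|p{0.97\textwidth}|}
\hline
Propositional tautologies and modus ponens\\
$A_a\varphi\to K_aA_a\varphi$\hfill(AI, Awareness Introspection)\\
$K_a\bot\to K_a\varphi$\hfill(DE, Dead End)\\
$A_a\chi^\sigma_a\to\chi^\sigma_a$, for $\chi\in\Sigma_a$ and any $\sigma$
\hfill(Guarded Axioms)\\
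If $n\geq0$ and $At(\varphi)\subseteq\bigcup_{i=1}^nAt(\varphi_i)$:\\
\quad from $\bigwedge_{i=1}^n\varphi_i\to\varphi$ infer
$\bigwedge_{i=1}^nK_a\varphi_i\to K_a\varphi$\hfill(RK)\\[2pt]
\hline
$C_G\varphi\to K_a(\varphi\wedge C_G\varphi)$, for $a\in G$
\hfill(FP, Fixed Point)\\
From $\psi\to\bigwedge_{a\in G}\big(K_a(\varphi\wedge\psi)\vee
K_a(\varphi\wedge C_G\varphi)\big)$ infer $\psi\to C_G\varphi$
\hfill(Ind)\\[2pt]
\hline
\end{tabular}\vspace{3pt}
\caption{\label{tab:logic}The logics $\Lambda_\Sigma$ and $\Lambda^C_\Sigma$.
The rule RK is from \cite{HMS08}.}
\end{table}

The usual induction rule, which we call Ind$_0$, omits the second disjunct of
Ind. That disjunct serves an agent who is unaware of some atom of $\psi$: she
need not know the invariant, provided she knows what it is meant to establish.

\begin{proposition}\label{prop:sound}
$\Lambda_\Sigma$ and $\Lambda^C_\Sigma$ are sound with respect to
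$\KLM_\Sigma$.
\end{proposition}

\begin{proof}
RK, DE and FP are immediate from Lemma \ref{lem:top}. AI follows from
monotonicity, and the guarded axioms from Lemma \ref{lem:box}. If the premise
of Ind is valid, then for each $a\in G$ the set of worlds satisfying
$\psi\vee C_G\varphi$ is closed under $R_a$, and all its members satisfy
$K_a\varphi$. Hence they satisfy $C_G\varphi$.\qed
\end{proof}

In the rest of this section, $\vdash$ refers to either $\Lambda_\Sigma$ or
$\Lambda^C_\Sigma$, and $L$ stands for $L_a$ or $L_a^+$ accordingly. For finite
$Y$, the rule RK and the axiom AI give
\begin{equation}\label{eq:basic}
\begin{gathered}
\vdash K_a\varphi\to A_a\varphi,\qquad
\vdash A_a\varphi\leftrightarrow A_aAt(\varphi),\\
\vdash A_aY\to K_aA_aY.
\end{gathered}
\end{equation}
Applying RK and the last of these, we obtain for $\varphi$ over $Y$:
\begin{equation}\label{eq:nec}
\text{if }\vdash A_aY\to\varphi,\text{ then }\vdash A_aY\to K_a\varphi .
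\end{equation}
The next lemma extends the guard from the axioms of $L$ to its theorems.

\begin{lemma}\label{lem:guard}
If $\chi\in L$, $Y$ is finite and all values of $\sigma$ are over $Y$, then
$\vdash A_aY\to\chi^\sigma_a$.
\end{lemma}

\begin{proof}
Consider the set of $\chi$ for which the conclusion holds for all $Y$ and
$\sigma$. It contains the tautologies. It contains
$\Box(x\to y)\to(\Box x\to\Box y)$ by RK, and $\Sigma_a$ by \eqref{eq:basic}
and the guarded axioms. It is closed under modus ponens and substitution, and
under necessitation by \eqref{eq:nec}.

For $L_a^+$, the additional axiom translates to FP. For the additional rule,
suppose that
$\vdash A_aY\to(\chi^\sigma_a\to K_a(\eta^\sigma_a\wedge\chi^\sigma_a))$, and
put $\psi=A_aY\wedge\chi^\sigma_a$. By \eqref{eq:basic} and RK,
$\vdash\psi\to K_a(\eta^\sigma_a\wedge\psi)$. So Ind gives
$\vdash\psi\to C_a\eta^\sigma_a$.\qed
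\end{proof}

Let $\Gamma$ be a maximal consistent set, and let $Y$ be a set of atoms with
$A_ap\in\Gamma$ for all $p\in Y$. Index the variables as $x_\varphi$, for
$\varphi$ over $Y$, and put $\sigma(x_\varphi)=\varphi$. Call $\chi^\sigma_a$
the \emph{translation} of $\chi$, and let
$\Theta_a(\Gamma,Y)=\{\chi:\chi^\sigma_a\in\Gamma\}$.

\begin{lemma}\label{lem:theory}
The set $\Theta_a(\Gamma,Y)$ is $L$-consistent. If the translation of $\chi$ is
derivable, the set contains $\Box^k\chi$ for all $k\geq0$, and in the case of
$\Lambda^C_\Sigma$ also $\boxplus\chi$.
\end{lemma}

\begin{proof}
Given $\chi$, let $Z=At(\chi^\sigma_a)$, so that $A_aZ\in\Gamma$. If
$\neg\chi\in L$, apply Lemma \ref{lem:guard} to $Z$, sending the variables not
in $\chi$ to $\top$. This gives $\neg\chi^\sigma_a\in\Gamma$. As
$\Theta_a(\Gamma,Y)$ is closed under conjunction, it is $L$-consistent.

If $\vdash\chi^\sigma_a$, then \eqref{eq:nec} gives
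$\vdash A_aZ\to K_a^k\chi^\sigma_a$ for all $k$. It also gives
$\vdash A_aZ\to K_a(\chi^\sigma_a\wedge A_aZ)$, from which Ind yields
$\vdash A_aZ\to C_a\chi^\sigma_a$.\qed
\end{proof}

\begin{definition}
Let $\Phi$ be closed under subformulas, and let $\Phi_Y$ be the set of its
members over $Y$. A \textbf{type} on $\Phi$ is a map $t:\Phi\to\{0,1\}$ such
that $\{\varphi:t(\varphi)=1\}\cup\{\neg\varphi:t(\varphi)=0\}$ is consistent.
For finite $\Phi$, let $\hat t$ be the conjunction of this set, and let
$\check t$ be the corresponding conjunction of the literals $x_\varphi$ and
$\neg x_\varphi$. Put
\[\kappa_a(\Phi)=\bigvee\{\check t:t\text{ is a type on }\Phi\}\ \wedge
\bigwedge_{K_a\varphi\in\Phi}(x_{K_a\varphi}\leftrightarrow\Box x_\varphi).\]
\end{definition}

The translation of $\kappa_a(\Phi)$ is derivable, since the assignments that
are not types are refutable. We end the section with the lemma that will give
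the converse directions of our theorems. For it, identify variables with atoms
and let $\iota$ be the identity substitution.

\begin{lemma}\label{lem:converse}
Let $\Delta$ be $L$-consistent, and let $\Delta^*$ consist of the formulas
$\chi^\iota_a$ for $\chi\in\Delta$ and $A_ap$ for $p$ occurring in $\Delta$.
Then $\Delta^*$ is consistent. If $\Delta^*$ is satisfied in $(W,R,V,\alpha)$,
then $\Delta$ is satisfiable in $(W,R_a)$.
\end{lemma}

\begin{proof}
The last claim is Lemma \ref{lem:box}. For the first, choose a one-point frame
for each $L_b$ with $b\neq a$, and let $B$ be the set of those $b$ whose frame
is reflexive. Define $e$ to fix atoms and commute with the Boolean connectives.
Let $e(K_b\varphi)$ be $\Box e(\varphi)$ if $b=a$, $e(\varphi)$ if $b\in B$,
and $\top$ otherwise. Let $e(C_G\varphi)$ be the conjunction of $e(\varphi)$,
included if $G\cap B\neq\emptyset$, and $\boxplus e(\varphi)$, included if
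$a\in G$.

We check that $e$ sends theorems into $L$. The cases of AI, DE, FP and RK are
immediate. For $\chi\in\Sigma_b$, the formula $e(\chi^\sigma_b)$ is an instance
of $\chi$ if $b=a$. Otherwise it is a tautology, as $\chi$ is valid in the
chosen one-point frame. Suppose that the image of the premise of Ind is in $L$.
If $G\cap B\neq\emptyset$, it yields $e(\psi)\to e(\varphi)$. If $a\in G$, it
yields $\eta\to\Box(e(\varphi)\wedge\eta)$ for
$\eta=e(\psi)\vee\boxplus e(\varphi)$, and hence
$e(\psi)\to\boxplus e(\varphi)$. So the image of the conclusion is in $L$.

Since $e(\chi^\iota_a)=\chi$ and $e(A_ap)\in L$, an inconsistency in $\Delta^*$
would give one in $\Delta$.\qed
\end{proof}

\section{Moving from Kripke Frames to Kripke Lattices}\label{sec:moving}

This section concerns $\Lang$ and $\Lambda_\Sigma$. We assemble Kripke lattice
models from single-agent frames, on each of which that agent's awareness is
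constant.

\subsection{Gluing Frames}

\begin{definition}
A \textbf{label} is a partial map $t$ from $\Lang$ to $\{0,1\}$ whose domain
contains the immediate subformulas of its negations and conjunctions, and which
respects $\top$, $\neg$ and $\wedge$.

An \textbf{$a$-piece} for $t$ consists of a frame for $L_a$, a point $r$ of it
called the root, a set $Y\subseteq At$, and a label $t_u$ for each point $u$,
with $t_r=t$. Whenever $t_u(K_a\varphi)$ is defined, we require:
\begin{description}
\item[P1] if $\varphi$ is over $Y$, then $t_v(\varphi)$ is defined at all
successors $v$ of $u$, and $t_u(K_a\varphi)=1$ iff $t_v(\varphi)=1$ at all of
them;
\item[P2] if $\varphi$ is not over $Y$, then $t_u(K_a\varphi)=1$ iff $u$ has no
successor.
\end{description}
\end{definition}

\begin{proposition}\label{prop:glue}
Let $\mathcal T$ be a set of labels. Suppose that for each $t\in\mathcal T$ and
$a\in Ag$ we are given an $a$-piece for $t$ with labels in $\mathcal T$. Then
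each $t\in\mathcal T$ agrees, on its domain, with truth at some world of a
model in $\KLM_\Sigma$.

The model is finite if the pieces are finite and the labels can be ranked by
natural numbers so that, in each piece, all other points have lower rank than
the root.
\end{proposition}

\begin{proof}
At stage $0$, create one world with label $t$. At stage $n+1$, consider each
world $u$ created at stage $n$ and each $a$ such that $u$ lies in no $a$-piece.
Attach a copy of the given $a$-piece for $t_u$, with root $u$ and all other
points new.

Let $W$ be the set of all worlds created. For each $a$, the $a$-pieces
partition $W$. Let $R_a$ be the union of their relations, so that $(W,R_a)$ is
a frame for $L_a$. Let $\alpha_a(u)$ be the set $Y$ of the $a$-piece containing
$u$; this is constant along $R_a$. Let $V(p)=\{u:t_u(p)=1\}$.

By induction on $\varphi$, if $t_u(\varphi)$ is defined, then $u\Vdash\varphi$
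iff $t_u(\varphi)=1$. The Boolean cases hold by the definition of a label. For
$K_a\varphi$, P1 and P2 reproduce item 1 of Lemma \ref{lem:top}.

Under the additional hypothesis, each stage creates finitely many worlds, and
those created at stage $n$ have rank at least $n$ below that of $t$. So $W$ is
finite.\qed
\end{proof}

\subsection{Completeness}

\begin{theorem}\label{thm:main}
For every profile $\Sigma$, the logic $\Lambda_\Sigma$ is sound with respect to
$\KLM_\Sigma$. It is
\begin{enumerate}
\item strongly complete for $\KLM_\Sigma$ iff every $L_a$ is strongly complete;
\item complete for $\KLM_\Sigma$ iff every $L_a$ is complete;
\item complete for the finite models in $\KLM_\Sigma$ iff every $L_a$ has the
fmp.
\end{enumerate}
\end{theorem}

\begin{proof}
Soundness is Proposition \ref{prop:sound}. The directions from left to right
follow from Lemma \ref{lem:converse}, as $\Delta^*$ is finite when $\Delta$ is.

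For the other directions we construct pieces. Let $t$ be a type on $\Phi$ and
let $a\in Ag$. Choose a maximal consistent set $\Gamma$ agreeing with $t$, and
put $Y=\{p:A_ap\in\Gamma\}$ and $\Theta=\Theta_a(\Gamma,Y)$. If $\varphi$ is not
over $Y$, then $K_a\varphi\notin\Gamma$ by \eqref{eq:basic}, and so
$K_a\bot\notin\Gamma$ by DE. Hence
\begin{equation}\label{eq:root}
\text{if }K_a\varphi\in\Phi\setminus\Phi_Y,\text{ then }t(K_a\varphi)=0
\text{ and }\neg\Box\bot\in\Theta .
\end{equation}

\emph{Item 1.} Let $\mathcal T$ consist of all types on all subformula-closed
sets. By Lemma \ref{lem:theory} and strong completeness, $\Theta$ is true at a
point $r$ of a frame for $L_a$ under some valuation. We may assume that $r$
generates the frame. By the same lemma, $\kappa_a(\Psi)$ is then true
everywhere, for each finite subformula-closed $\Psi\subseteq\Phi_Y$.

Put $t_r=t$. For $u\neq r$ and $\varphi\in\Phi_Y$, let $t_u(\varphi)$ be the
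truth value of $x_\varphi$ at $u$. On $\Phi_Y$, this description also fits
$t_r$, since $r$ satisfies $\Theta$. The first conjuncts of the formulas
$\kappa_a(\Psi)$ show that every finite part of $t_u$ is consistent, so $t_u$
is a type. The second conjuncts give P1. Condition P2 concerns only the root,
where it follows from \eqref{eq:root}. Proposition \ref{prop:glue} now applies.
Every consistent set extends to a type on $\Lang$, and so is satisfiable.

\emph{Items 2 and 3.} Let $\mathcal T$ consist of the types on finite
subformula-closed sets. Let the rank $d$ of $t$ be the largest modal depth in
$\Phi$, or $0$ if $\Phi$ is empty. If $d=0$, a one-point frame for $L_a$ gives
a piece. If $d>0$, let $s$ be the restriction of $t$ to $\Phi_Y$, and let
$\varepsilon$ be whichever of $\Box\bot$ and $\neg\Box\bot$ is in $\Theta$. By
Lemma \ref{lem:theory},
\[\check s\wedge\varepsilon\wedge\bigwedge_{k=0}^{d}\Box^k\kappa_a(\Phi_Y)\]
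is in $\Theta$, and so is $L_a$-consistent. Satisfy it at a point $r$ that
generates a frame for $L_a$, finite in the case of item 3.

Put $t_r=t$. For $u$ at distance $k\geq1$ from $r$, define $t_u$ on the members
$\varphi$ of $\Phi_Y$ of depth at most $d-k$, again by the truth value of
$x_\varphi$. If $k>d$ this label is empty. If $k\leq d$, then
$\kappa_a(\Phi_Y)$ holds at $u$. In both cases $t_u$ is a type of rank below
$d$.

For P1, let $u$ be at distance $k\geq0$, and let $t_u(K_a\varphi)$ be defined
with $\varphi$ over $Y$. Then $\varphi$ has depth at most $d-k-1$, while each
successor $v$ of $u$ is at distance at most $k+1$. So $t_v(\varphi)$ is
defined, and $\kappa_a(\Phi_Y)$ at $u$ gives the required equivalence. P2
follows from \eqref{eq:root} and the conjunct $\varepsilon$. By Proposition
\ref{prop:glue}, every consistent formula is satisfiable, in a finite model in
the case of item 3.\qed
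\end{proof}

\begin{remark}
In the semantics of Fagin and Halpern, $K_a\varphi$ requires awareness of
$\varphi$ even at a dead end. To cover it, delete DE and change P2 to require
$t_u(K_a\varphi)=0$. The proof of Theorem \ref{thm:main} used DE only for the
second half of \eqref{eq:root}, which is then not needed. The glued models have
awareness constant along $R_a$. So, without DE, the theorem also holds for the
propositionally determined structures of \cite{H01,HR08}, with explicit
knowledge as the only primitive.
\end{remark}

\subsection{Complexity}

Gluing also allows a direct comparison with the ordinary multimodal language,
which has a box $\Box_a$ for each agent and no awareness.

\begin{theorem}\label{thm:complexity}
For every profile $\Sigma$, satisfiability of $\Lang$ formulas in $\KLM_\Sigma$
and satisfiability of ordinary multimodal formulas in the frames $(W,R)$ of
these models reduce to each other in polynomial time.
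\end{theorem}

\begin{proof}
Take new variables $y_{a,p}$, and put
$y_{a,\psi}=\bigwedge_{p\in At(\psi)}y_{a,p}$. Let $\tau$ fix atoms and commute
with the Boolean connectives. Let $\gamma(p)=\gamma(\top)=\top$,
$\gamma(\neg\psi)=\gamma(\psi)$ and
$\gamma(\psi\wedge\psi')=\gamma(\psi)\wedge\gamma(\psi')$. Finally, let
\begin{align*}
\tau(K_a\psi)&=\Box_a\bot\vee(y_{a,\psi}\wedge\Box_a\tau(\psi)),\\
\gamma(K_a\psi)&=y_{a,\psi}\to\Box_a(y_{a,\psi}\wedge\gamma(\psi)).
\end{align*}
We claim that $\varphi$ is satisfiable iff $\tau(\varphi)\wedge\gamma(\varphi)$
is. From left to right, make $y_{a,p}$ true at $w$ iff $p\in\alpha_a(w)$, and
use monotonicity and Lemma \ref{lem:top}.

Conversely, take an ordinary model of $\tau(\varphi)\wedge\gamma(\varphi)$ on
$(W,R)$. For $w\in W$ and $Z\subseteq At$, let the label $t_{w,Z}$ be defined
on those $\psi$ over $Z$ for which $\gamma(\psi)$ holds at $w$. Its value is
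the truth value of $\tau(\psi)$ at $w$. To obtain an $a$-piece for it, take the
frame $(W,R_a)$ with root $w$ and $Y=\{p\in Z:y_{a,p}\text{ holds at }w\}$.
Label each $u\neq w$ by $t_{u,Z_u}$, where
$Z_u=\{p\in Y:y_{a,p}\text{ holds at }u\}$.

Suppose that the label of $u$ is defined on $K_a\psi$. If $\psi$ is over $Y$,
then $y_{a,\psi}$ and $\gamma(K_a\psi)$ hold at $u$. So every successor
satisfies $y_{a,\psi}\wedge\gamma(\psi)$, its label is defined on $\psi$, and
the clause for $\tau$ gives P1. If $\psi$ is not over $Y$, then $u=w$ and
$y_{a,\psi}$ fails at $w$, which gives P2. Proposition \ref{prop:glue} proves
the claim.

For the other reduction, let $\chi'$ result from $\chi$ by replacing each
$\Box_a$ by $K_a$. Define $\delta$ like $\gamma$ on atoms and Boolean
connectives, and put
$\delta(\Box_a\chi)=K_a(\delta(\chi)\wedge(\chi'\vee\neg\chi'))$. By induction,
$\chi$ and $\chi'$ have the same truth value wherever $\delta(\chi)$ holds.
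Also, $\delta(\chi)$ holds everywhere if every $\alpha_a(w)$ is $At$. So $\chi$
is satisfiable iff $\delta(\chi)\wedge\chi'$ is. Both reductions produce
formulas with at most quadratically many symbols.\qed
\end{proof}

If every $L_a$ is complete, the ordinary logic of these frames is the fusion of
the $L_a$, and it is decidable iff each $L_a$ is \cite{KW,FS}. Hence:

\begin{corollary}
If every $L_a$ is complete, then $\Lambda_\Sigma$ is decidable iff every $L_a$
is decidable.
\end{corollary}

\section{The Logic of Kripke Lattice Models with Common Knowledge}
\label{sec:common}

A false common knowledge formula needs a refuting path, which gluing need not
supply. We use a different construction, which requires the following property.

\begin{definition}
A normal modal logic $L$ is \textbf{closed under copying} if, whenever $(U,S)$
is a frame for $L$ and $f:W\to U$ is onto, $(W,\{(w,v):f(w)Sf(v)\})$ is a frame
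for $L$.
\end{definition}

This holds whenever the frames for $L$ are defined by first-order sentences
without equality, since the two frames agree on such sentences.

In the proof below, $\vdash$ refers to $\Lambda^C_\Sigma$. We need two ways of
unfolding common knowledge.

\begin{lemma}\label{lem:unfold}
Let $\theta=\varphi\wedge C_G\varphi$. Then
$\vdash C_G\varphi\leftrightarrow\bigwedge_{a\in G}K_a\theta$. For $a\in G$,
also
\[\vdash C_a\Big(\varphi\wedge\bigwedge_{b\in G\setminus\{a\}}K_b\theta\Big)
\to K_a\theta .\]
\end{lemma}

\begin{proof}
The first claim is FP together with Ind for
$\psi=\bigwedge_{a\in G}K_a\theta$. For the second, let $\beta$ be the
antecedent and put $\psi=\beta\wedge\bigwedge_{b\in G\setminus\{a\}}K_b\theta$.
By FP and RK, $\vdash\beta\to K_a(\varphi\wedge\psi)$. So Ind gives
$\vdash\psi\to C_G\varphi$, and RK gives $\vdash\beta\to K_a\theta$.\qed
\end{proof}

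\begin{theorem}\label{thm:common}
Let $\Sigma$ be a profile in which every $L_a$ is closed under copying. Then
$\Lambda^C_\Sigma$ is sound with respect to $\KLM_\Sigma$. It is complete for
this class iff every $L_a^+$ is complete, and complete for its finite models
iff every $L_a^+$ has the fmp.
\end{theorem}

\begin{proof}
Soundness and the directions from left to right follow from Proposition
\ref{prop:sound} and Lemma \ref{lem:converse}. For the other directions, let
$\varphi_0$ be consistent.

\smallskip
\emph{Types.} Let $\Phi$ be the least subformula-closed set that contains
$\varphi_0$, contains $K_a\bot$ and $A_ap$ for all $a\in Ag$ and
$p\in At(\varphi_0)$, and contains $K_a(\varphi\wedge C_G\varphi)$ whenever it
contains $C_G\varphi$ and $a\in G$. No new formula $C_G\varphi$ is introduced,
so $\Phi$ is finite.

For $X\subseteq At(\varphi_0)$, an \emph{$X$-type} is a type on $\Phi_X$. For
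an $X$-type $t$, put $Y_a(t)=\{p\in X:t(A_ap)=1\}$, and let $t^a$ be the
restriction of $t$ to $\Phi_{Y_a(t)}$. Call $t$ \emph{$a$-full} if $t^a=t$.
Every $t^a$ is $a$-full. For a set $D$ of $X$-types, put
$\hat D=\bigvee_{s\in D}\hat s$ and $\check D=\bigvee_{s\in D}\check s$.

\smallskip
\emph{One frame for each agent.} Say that $v$ is \emph{beyond} $u$ if it is
reachable from $u$ in one or more steps. We construct a frame $(U_a,S_a)$ for
$L_a$ and a map $\lambda_a$ from $U_a$ onto the $a$-full types, with $X$
constant along $S_a$, such that:
\begin{description}
\item[F1] If $\lambda_a(u)$ is defined on $K_a\varphi$, its value there is $1$
iff $\lambda_a(v)(\varphi)=1$ for all successors $v$ of $u$.
\item[F2] Let $\lambda_a(u)$ be defined on $C_G\varphi$, with $a\in G$, and put
$\theta=\varphi\wedge C_G\varphi$. If every point beyond $u$ has a type giving
value $1$ to $\varphi$ and to each $K_b\theta$ with $b\in G\setminus\{a\}$,
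then $\lambda_a(u)(K_a\theta)=1$.
\item[F3] Let $t$ be an $a$-full $X$-type and $D$ a set of $X$-types. If
$\hat t\wedge\neg C_a\hat D$ is consistent, then some point of type $t$ has a
point beyond it whose type is not in $D$.
\end{description}
Let $\nu$ be the conjunction of $\kappa_a(\Phi_X)$ and the formulas
\[\boxplus\Big(x_\varphi\wedge\bigwedge_{b\in G\setminus\{a\}}x_{K_b\theta}\Big)
\to x_{K_a\theta}\]
for all $C_G\varphi\in\Phi_X$ with $a\in G$, where
$\theta=\varphi\wedge C_G\varphi$. Its translation is derivable by Lemma
\ref{lem:unfold}. For each $a$-full $X$-type $t$, apply Lemma \ref{lem:theory}
to a maximal consistent set containing $\hat t$. It shows that
$\check t\wedge\nu\wedge\boxplus\nu$ is $L_a^+$-consistent. Likewise, for each
pair $(t,D)$ satisfying the hypothesis of F3, the formula
$\check t\wedge\nu\wedge\boxplus\nu\wedge\neg\boxplus\check D$ is
$L_a^+$-consistent.

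Satisfy each of these finitely many formulas, for all $X$, at a point that
generates a frame for $L_a$. In such a frame $\nu$ holds everywhere, so the
variables $x_\varphi$ with $\varphi\in\Phi_X$ assign an $X$-type $\lambda_a(u)$
to each point $u$. Let $(U_a,S_a)$ be the disjoint union of these frames. Then
F1--F3 hold. Each $\lambda_a(u)$ is $a$-full by F1, because types give value
$1$ to $p\vee\neg p$. If $L_a^+$ has the fmp, we take $U_a$ finite.

\smallskip
\emph{The model.} A world is a tuple $w=(t,(u_a)_{a\in Ag})$, where $t$ is an
$X$-type for some $X$, and $u_a\in U_a$ satisfies $\lambda_a(u_a)=t^a$ for each
$a$. Every type $t$ occurs in a world, and once $t$ is fixed the coordinates
$u_a$ can be chosen independently. Put
\[(t,u)\,R_a\,(t',u')\text{ iff }u_aS_au'_a,\qquad \alpha_a(t,u)=Y_a(t),\]
and make $p$ true at $(t,u)$ iff $t(p)=1$.

Each $v\in U_a$ is the $a$-coordinate of a world of type $\lambda_a(v)$. So the
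projection to $U_a$ is onto, and closure under copying makes $(W,R_a)$ a frame
for $L_a$. Also, $\alpha_a$ is constant along $R_a$. Thus the model is in
$\KLM_\Sigma$, and it is finite if all $U_a$ are.

Let $w=(t,u)$ and let $t(K_a\varphi)$ be defined. Then P1 and P2 hold at $w$
for $R_a$, with $Y=Y_a(t)$. Indeed, P1 follows from F1 and surjectivity. If
$\varphi$ is not over $Y_a(t)$, then $t(K_a\varphi)=0$ by \eqref{eq:basic}.
Hence $t(K_a\bot)=0$ by DE, and P1 applied to $K_a\bot$ gives $w$ a successor.

\smallskip
\emph{Truth.} We show by induction on formulas that each world satisfies
exactly those formulas in the domain of its type that have value $1$. This
finishes the proof, as some type gives value $1$ to $\varphi_0$. The Boolean
cases are immediate, and the case of $K_a$ follows from P1 and P2.

Consider $C_G\varphi\in\Phi$, assume the statement for $\varphi$, and put
$\theta=\varphi\wedge C_G\varphi$. Let $w$ have type $t$ with
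$t(C_G\varphi)=1$. For $a\in G$ we then have $t(K_a\theta)=1$. So $\varphi$ is
over $\alpha_a(w)$, and the type of each $R_a$-successor gives value $1$ to
$\varphi$ and $C_G\varphi$. Repeating this along paths gives
$w\Vdash C_G\varphi$.

For the converse, by Lemma \ref{lem:unfold} and soundness, it suffices to show:
\begin{quote}
$(*)$ If $a\in G$, $At(\varphi)\subseteq X$, and a world $w=(t,u)$ with
$X$-type $t$ satisfies $K_a\theta$, then $t(K_a\theta)=1$.
\end{quote}
We prove $(*)$ by a second induction, on $|X|$. For $a\in G$, let $B_a$ be the
set of $X$-types all of whose worlds satisfy $K_a\theta$. Let $D_a$ be the set
of $X$-types $s$ with $s(\varphi)=1$ and $s\in B_b$ for all
$b\in G\setminus\{a\}$.

\emph{Step 1: $(*)$ holds if $t$ is not $a$-full.} Here $t(A_ap)=0$ for some
$p$, so by P2, $w$ is not a dead end for $a$. Hence
$At(\varphi)\subseteq Y_a(t)\subsetneq X$. Take a world of type $t^a$ with
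$a$-coordinate $u_a$. It has the same $a$-successors and $a$-awareness as $w$,
so it satisfies $K_a\theta$. The induction on $|X|$ gives $t^a(K_a\theta)=1$.

\emph{Step 2: if $t$ is $a$-full and $w\Vdash K_a\theta$, then
$\lambda_a(v)\in D_a$ for all $v$ beyond $u_a$.} Let $s=\lambda_a(v)$. By
surjectivity, every world of type $s$ with $a$-coordinate $v$ is reachable from
$w$ in one or more $R_a$-steps. So all these worlds satisfy $\theta$. The
hypothesis for $\varphi$ gives $s(\varphi)=1$. For $b\in G\setminus\{a\}$,
these worlds satisfy $K_b\theta$, and they have every $b$-coordinate available
to type $s$. The truth of $K_b\theta$ at a world of type $s$ depends only on
that coordinate. Hence $s\in B_b$.

\emph{Step 3: if $t\in B_a$, then $t(K_a\theta)=1$.} Put
$\beta_a=A_aX\wedge C_a\hat D_a$. We first note that
\begin{equation}\label{eq:split}
\vdash\hat t\to\beta_a\vee K_a\theta\qquad\text{for all }a\in G,\ t\in B_a .
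\end{equation}
If $t$ is not $a$-full, this follows from Step 1. If $t$ is $a$-full, then
$\vdash\hat t\to A_aX$. Were $\hat t\wedge\neg C_a\hat D_a$ consistent, F3
would supply an $a$-coordinate for a world of type $t$ that contradicts Step 2.
So $\vdash\hat t\to\beta_a$.

Now let $\psi=\bigwedge_{a\in G}(\beta_a\vee K_a\theta)$. By \eqref{eq:split}
and the definition of $D_a$, we have
$\vdash\hat D_a\wedge\beta_a\to\varphi\wedge\psi$. By \eqref{eq:basic}, FP and
RK, we have $\vdash\beta_a\to K_a(\hat D_a\wedge\beta_a)$. Since
$At(\beta_a)=X$ and $\varphi\wedge\psi$ is over $X$, RK gives
$\vdash\beta_a\to K_a(\varphi\wedge\psi)$. So $\psi$ satisfies the premise of
Ind, and $\vdash\psi\to C_G\varphi$. One more use of RK gives
$\vdash\beta_a\to K_a\theta$. With \eqref{eq:split}, this proves Step 3.

By Step 1, it remains to prove $(*)$ for $a$-full $t$. By Steps 2 and 3, the
type of every point beyond $u_a$ gives value $1$ to $\varphi$ and to each
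$K_b\theta$ with $b\in G\setminus\{a\}$. So F2 gives $t(K_a\theta)=1$.\qed
\end{proof}

\begin{remark}\label{rem:examples}
If $L$ contains $\Box x\to\Box\Box x$, then $L^+$ contains
$\boxplus x\leftrightarrow\Box x$, so $L^+$ inherits completeness and the fmp
from $L$. The logics $\mathbf K^+$ and $\mathbf T^+$ also have the fmp
\cite{HM,KSZ}. Thus $\Lambda^C_\Sigma$ is complete for finite models whenever,
for example, each agent has one of $\mathbf K$, $\mathbf T$, $\mathbf{K4}$,
$\mathbf{KD45}$, $\mathbf{S4}$, $\mathbf{S4.2}$, $\mathbf{S4.3}$ or
$\mathbf{S5}$; see \cite{CZ} for the fmp of these logics. In these cases
$\Lambda^C_\Sigma$ is decidable: the $\Sigma_a$ can be taken finite, so both
derivations and finite countermodels can be enumerated.
\end{remark}

\section{The HMS Logic with Common Knowledge}\label{sec:hms}

Let $EQ$ be the profile giving each agent the axioms T ($\Box x\to x$), 4
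($\Box x\to\Box\Box x$) and 5 ($\neg\Box x\to\Box\neg\Box x$). Then $\KLM_{EQ}$
is the class of Kripke lattice models with equivalence relations.

\begin{definition}
The logic $\Lambda_{HMS}$ of \cite{HMS08} has the propositional tautologies,
modus ponens and RK,\footnote{As in Table \ref{tab:logic}, we allow $n=0$ in
RK. This is needed to derive $K_a\top$.} the unguarded axioms T and 4 for each
$K_a$, and the axioms
\begin{gather*}
A_a^{MR}\neg\varphi\leftrightarrow A_a^{MR}\varphi,\qquad
A_a^{MR}\varphi\leftrightarrow A_a^{MR}K_b\varphi,\\
A_a^{MR}(\varphi\wedge\psi)\leftrightarrow A_a^{MR}\varphi\wedge A_a^{MR}\psi .
\end{gather*}
The logic $\Lambda^C_{HMS}$ has these axioms and rules over $\Lang^C$, together
with FP and Ind$_0$.
\end{definition}

\begin{proposition}\label{prop:same}
$\Lambda_{EQ}=\Lambda_{HMS}$ and $\Lambda^C_{EQ}=\Lambda^C_{HMS}$.
\end{proposition}

\begin{proof}
Both sides derive $A_a^{MR}\varphi\to A_a\varphi$ by RK. They also derive the
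converse. In the guarded logics it follows from guarded 5 and
\eqref{eq:basic}. In the HMS logics, $A_a\varphi$ implies
$A_a^{MR}(\varphi\vee\neg\varphi)$, and the axioms for negation and conjunction
give $A_a^{MR}\varphi$.

So the HMS logics derive guarded 5. They derive AI from 4 and DE from T.
Conversely, the guarded logics derive the three axioms for $A_a^{MR}$ by
\eqref{eq:basic}. They derive T and 4 because $K_a\varphi$ implies the guards.

Ind$_0$ follows from Ind, and it remains to derive Ind in $\Lambda^C_{HMS}$.
For $a\in G$, FP, RK and T give $C_G\varphi\leftrightarrow K_aC_G\varphi$. So
guarded 5 and RK give
$\neg C_G\varphi\wedge A_a\varphi\to K_a\neg C_G\varphi$. Suppose that the
premise of Ind is derivable, and put $\psi'=\psi\wedge\neg C_G\varphi$. By T,
$\psi'$ excludes the second disjunct. It therefore implies
$K_a(\varphi\wedge\psi)$, hence $A_a\varphi$, and hence
$K_a(\varphi\wedge\psi')$. Ind$_0$ gives $\psi'\to C_G\varphi$, which is
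equivalent to $\psi\to C_G\varphi$.\qed
\end{proof}

Since $\mathbf{S5}$ is strongly complete, Theorem \ref{thm:main} contains the
main theorem of \cite{BR20}. By Theorem \ref{thm:complexity} and the known
bounds for $\mathbf{S5}$ \cite{Lad,HM}, $\Lambda_{HMS}$ is coNP-complete for one
agent and PSPACE-complete for two or more. A PSPACE bound for a related
awareness logic is due to {\AA}gotnes and Alechina \cite{AA}.

We now pass to HMS models \cite{HMS06,HMS08}.

\begin{definition}
An \textbf{HMS model} has a complete lattice of disjoint, non-empty
state-spaces, and surjective, commuting projections $s\mapsto s_S$ from each
space to each space $S$ weakly below it, with $s_S=s$ for $s\in S$. For
$D\subseteq S$, the set $D^\uparrow$ of states projecting into $D$ is an
\textbf{event} with base $S$. Each atom is assigned an event, and $At(s)$ is
the set of atoms whose base is weakly below the space of $s$. Each agent has a
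map $\Pi_a$ from states to sets of states such that:
\begin{description}
\item[Conf] $\Pi_a(s)$ lies in one space, weakly below that of $s$;
\item[Gref] $s\in\Pi_a(s)^\uparrow$;
\item[Stat] $s'\in\Pi_a(s)$ implies $\Pi_a(s')=\Pi_a(s)$;
\item[PPI] $\Pi_a(s)^\uparrow\subseteq\Pi_a(s_S)^\uparrow$ whenever $s_S$ is
defined;
\item[PPK] $\Pi_a(s)_S=\Pi_a(s_S)$ if $S$ is weakly below the space of
$\Pi_a(s)$.
\end{description}
A state $s$ satisfies only formulas over $At(s)$. For these, the Boolean
clauses are classical, $K_a\varphi$ holds iff $\Pi_a(s)$ is included in the set
$\sem\varphi$ of states satisfying $\varphi$, and $C_G\varphi$ holds iff all
$K_{a_1}\cdots K_{a_n}\varphi$ with $n\geq1$ and $a_i\in G$ do. A formula is
valid if it holds at every state $s$ such that it is over $At(s)$.
\end{definition}

Events are closed under negation, arbitrary conjunction and knowledge
\cite{HMS06}. Consequently, $\sem\varphi$ is an event whose base is the
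supremum of the bases of the atoms in $\varphi$.

\begin{theorem}\label{thm:hms}
$\Lambda^C_{HMS}$ is decidable. It is sound and complete with respect to
$\KLM_{EQ}$, to the finite models in $\KLM_{EQ}$, and to HMS models.
\end{theorem}

\begin{proof}
All but the last claim follow from Theorem \ref{thm:common}, Remark
\ref{rem:examples} and Proposition \ref{prop:same}.

For completeness, use the $H$-transform of \cite[Sect.~4.2]{BR20}. It turns a
model in $\KLM_{EQ}$ into an HMS model whose states are the worlds $w_X$, with
the same true atoms, $At(w_X)=X$ and $\Pi_a(w_X)=I_a(\pi_a(w_X))$. The truth
clauses of the two models coincide, including those for $C_G$.

For soundness, start from an HMS model. As in \cite[Theorem~3.2]{HR08}, take
the states of \emph{all} spaces as worlds, and make $p$ true on its event. Let
$sR_as'$ iff $\Pi_a(s)=\Pi_a(s')$. Let $\alpha_a(s)=At(s')$ for any
$s'\in\Pi_a(s)$, which is well defined by Conf and Gref. The result is in
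$\KLM_{EQ}$.

We show by induction that, for $\varphi$ over $At(s)$, we have
$s\in\sem\varphi$ iff $s\Vdash\varphi$. The Boolean cases are immediate.
Suppose that $\Pi_a(s)\subseteq\sem\varphi$. Then $\varphi$ is over
$\alpha_a(s)$. If $sR_as'$, then $s'$ projects into $\Pi_a(s)$ by Gref, so $s'$
is in the event $\sem\varphi$. Hence $s\Vdash K_a\varphi$. Conversely, suppose
that $s\Vdash K_a\varphi$ and $s'\in\Pi_a(s)$. Then $sR_as'$ by Stat. So
$\varphi$ is over $\alpha_a(s)=At(s')$ and $s'\Vdash\varphi$, whence
$s'\in\sem\varphi$. Iterating this step covers $C_G\varphi$. Thus every formula
valid over $\KLM_{EQ}$ is valid in HMS models.\qed
\end{proof}

\begin{remark}
We have avoided the $L$-transform of \cite[Sect.~4.1]{BR20}. It keeps only the
top space, and relates $s$ to $s'$ when $s'$ projects into $\Pi_a(s)$. Contrary
to what is stated there, this relation need not be symmetric. Take a top space
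$\{s,s'\}$ above a space $\{o\}$, with $\Pi_a(s)=\{s\}$ and
$\Pi_a(s')=\Pi_a(o)=\{o\}$. The five HMS properties hold, and $s'$ is related
to $s$, but $s$ is not related to $s'$. The completeness theorem of
\cite{BR20} stands, as Theorem \ref{thm:main} proves it without this step.
\end{remark}

\section{Limits of the Transfer}\label{sec:limits}

We first show that Theorem \ref{thm:common} fails without closure under
copying.

\begin{proposition}
Let $Ag=\{a,b\}$, and let $L_a=L_b$ be the logic of the two-point frame with the
universal relation. Then $L_a^+$ and $L_b^+$ have the fmp, but
$\Lambda^C_\Sigma$ is not complete for $\KLM_\Sigma$.
\end{proposition}

\begin{proof}
The fmp follows from Remark \ref{rem:examples}. The frames for $L_a$ are the
equivalence relations whose classes have at most two points. Write $C$ for
$C_{Ag}$, and put
\begin{align*}
\mu&=\textstyle\bigwedge_{c\in Ag}(\neg K_cp\wedge\neg K_c\neg p),\\
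\upsilon(q)&=(p\wedge q\to K_aq)\wedge(\neg p\wedge q\to K_bq),\\
\xi&=C(\mu\wedge\upsilon(q)\wedge\upsilon(r))\to C(q\to r)\vee C(r\to q).
\end{align*}
Suppose that the antecedent of $\xi$ holds at a world. Throughout its connected
component, both agents are aware of $p,q,r$, and every class has one $p$-world
and one $\neg p$-world. Let $f$ send each $p$-world to its $a$-partner and each
$\neg p$-world to its $b$-partner. Then $f$ is a permutation, the component is
a single orbit, and the truth sets of $q$ and $r$ in it are closed under $f$.
So one includes the other, and $\xi$ is valid.

To see that $\xi$ is not derivable, let $W=\mathbb Z\times\{0,1\}$, with
$a$-classes $\{2n,2n+1\}\times\{i\}$ and $b$-classes $\{2n-1,2n\}\times\{i\}$.
Read $K_c$ and $C_c$ as the ordinary box of $R_c$, and read $C\varphi$ as
saying that $\varphi$ holds on all of $W$. At $(n,i)$, make $p$ true iff $n$ is
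even, $q$ true iff $n\geq i$, and $r$ true iff $n\geq1-i$. Make all other atoms
false. Then $\xi$ is false.

By induction, each formula has the same truth value at $(n,0)$ and $(n,1)$ for
all but finitely many $n$. So a truth set closed under both relations is empty
or is $W$. All axioms hold everywhere, and the rules preserve this; the only
case needing proof is Ind for $G=Ag$. If $\varphi$ holds everywhere, so does
the conclusion. Otherwise $C\varphi$ holds nowhere. The premise then makes the
truth set of $\psi$ closed under both relations and included in that of
$\varphi$, so it is empty. Hence all theorems are true, and $\xi$ is not
one.\qed
\end{proof}

Profiles constrain each agent separately. If relations may be linked, awareness
can destroy both the fmp and decidability, already in $\Lang$.

\begin{proposition}
For some finite $Ag$, there is a class $\mathcal F$ of frames $(W,R)$ whose
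ordinary multimodal logic is finitely axiomatizable, strongly complete and
decidable and has the fmp, while validity of $\Lang$ formulas in Kripke lattice
models over $\mathcal F$ is undecidable and differs from validity in the finite
ones.
\end{proposition}

\begin{proof}
Let $P$ be the direct product of two free groups of rank two. It is finitely
presented and residually finite. By Mihailova's theorem \cite{Mih}, it has a
finitely generated subgroup $H$ with undecidable membership problem. Choose
finite generating sets $E_H\subseteq E$ of $H$ and $P$, closed under inverses,
and let $Ag=E\cup\{c\}$ with $c$ new. Let $\mathcal F$ consist of the frames in
which the $R_g$, for $g\in E$, are total functions defining a right action of
$P$, and $R_c=\bigcup_{g\in E_H}R_g$.

Functionality, the relations of a finite monoid presentation of $P$, and the
condition on $R_c$ are expressed by finitely many Sahlqvist formulas. These
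axiomatize the ordinary logic of $\mathcal F$, with strong completeness
\cite{BRV}. Suppose that a formula of depth $d$ holds at $w$. Take a finite
quotient of $P$ that separates the distinct products of at most $d$ generators.
For each such product $g$, give its image the valuation of $w\cdot g$. By
induction on depth, the formula holds at the identity of the quotient, which is
a frame in $\mathcal F$. So the ordinary logic has the fmp and is decidable.

For a word $g_1\cdots g_n$ over $E$, consider the formula
\[A_cp\wedge K_{g_1}\cdots K_{g_n}(p\vee\neg p)\ \to\
K_{g_1}\cdots K_{g_n}A_cp .\]
Let $g$ be the element that the word denotes. If $g\in H$, then $w\cdot g$ is
reachable from $w$ along $R_c$, so $A_cp$ passes from $w$ to $w\cdot g$ by
monotonicity. The second conjunct supplies awareness of $p$ along the path
$g_1,\dots,g_n$. So the formula is valid. If $g\notin H$, let $P$ act on
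itself. Make $c$ aware of all atoms on $H$ and of none elsewhere, and make the
other agents aware of all atoms everywhere. This is monotone, and the formula
fails at the identity. Hence validity is undecidable.

By Lemma \ref{lem:top}, validity over $\mathcal F$ translates effectively into
first-order validity, so it is recursively enumerable. If it agreed with
validity in finite models, its complement would be recursively enumerable too,
and it would be decidable.\qed
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

For agents constrained separately by normal modal logics, we have determined
exactly when the guarded logic of explicit knowledge is strongly complete,
complete, or complete for finite Kripke lattice models. Under closure under
copying, we have done the same for completeness and the finite model property
with common knowledge.

Three questions remain. First, Proposition \ref{prop:same} replaces Ind by the
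usual induction rule for equivalence relations, and we do not know whether this
is possible for every profile. Second, our results concern explicit knowledge.
The proof of Theorem \ref{thm:main} discards the atoms of which an agent is
unaware as soon as it follows her relation, so an operator for implicit
knowledge would need a different argument. Third, Section \ref{sec:limits}
excludes a general transfer of decidability and the finite model property for
linked relations. It leaves open which simple links, such as one agent being
better informed than another, are harmless.

\begin{thebibliography}{99}
\bibitem{AA} {\AA}gotnes, T., Alechina, N.: A logic for reasoning about
knowledge of unawareness. Journal of Logic, Language and Information 23 (2014)
\bibitem{BR20} Belardinelli, G., Rendsvig, R.K.: Awareness logic: A
Kripke-based rendition of the Heifetz-Meier-Schipper model. arXiv:2012.12982
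(2020)
\bibitem{BR21} Belardinelli, G., Rendsvig, R.K.: Awareness logic: Kripke
lattices as a middle ground between syntactic and semantic models.
arXiv:2106.12868 (2021)
\bibitem{BS} Belardinelli, G., Schipper, B.C.: Implicit knowledge in
unawareness structures. arXiv:2311.03608 (2023)
\bibitem{BRV} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic. Cambridge
University Press (2001)
\bibitem{CZ} Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University
Press (1997)
\bibitem{DFVW} van Ditmarsch, H., French, T., Vel\'azquez-Quesada, F.R.,
W\'ang, Y.N.: Knowledge, awareness, and bisimulation. In: TARK 2013.
arXiv:1310.6410
\bibitem{FH} Fagin, R., Halpern, J.Y.: Belief, awareness, and limited
reasoning. Artificial Intelligence 34, 39--76 (1988)
\bibitem{FS} Fine, K., Schurz, G.: Transfer theorems for multimodal logics. In:
Logic and Reality: Essays on the Legacy of Arthur Prior, pp. 169--213 (1996)
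\bibitem{H01} Halpern, J.Y.: Alternative semantics for unawareness. Games and
Economic Behavior 37, 321--339 (2001)
\bibitem{HM} Halpern, J.Y., Moses, Y.: A guide to completeness and complexity
for modal logics of knowledge and belief. Artificial Intelligence 54, 319--379
(1992)
\bibitem{HR08} Halpern, J.Y., R\^ego, L.C.: Interactive unawareness revisited.
Games and Economic Behavior 62, 232--262 (2008)
\bibitem{HMS06} Heifetz, A., Meier, M., Schipper, B.C.: Interactive
unawareness. Journal of Economic Theory 130, 78--94 (2006)
\bibitem{HMS08} Heifetz, A., Meier, M., Schipper, B.C.: A canonical model for
interactive unawareness. Games and Economic Behavior 62, 304--324 (2008)
\bibitem{KSZ} Kikot, S., Shapirovsky, I., Zolin, E.: Completeness of logics
with the transitive closure modality and related logics. arXiv:2011.02205
(2020)
\bibitem{KW} Kracht, M., Wolter, F.: Properties of independently axiomatizable
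bimodal logics. Journal of Symbolic Logic 56, 1469--1485 (1991)
\bibitem{Lad} Ladner, R.E.: The computational complexity of provability in
systems of modal propositional logic. SIAM Journal on Computing 6, 467--480
(1977)
\bibitem{Mak} Makinson, D.: Some embedding theorems for modal logic. Notre Dame
Journal of Formal Logic 12, 252--254 (1971)
\bibitem{Mih} Mihailova, K.A.: The occurrence problem for direct products of
groups. Doklady Akademii Nauk SSSR 119, 1103--1105 (1958)
\bibitem{MR} Modica, S., Rustichini, A.: Unawareness and partitional
information structures. Games and Economic Behavior 27, 265--298 (1999)
\bibitem{RS} Rogozin, D., Shapirovsky, I.: On decidable extensions of
Propositional Dynamic Logic with Converse. arXiv:2303.09948 (2023)
\end{thebibliography}
\end{document}
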